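# How Accurately Must the Tail Be Known? Minimax Regret for Infinitely Many-Armed Bandits with Deterministic Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the infinitely many-armed bandit with deterministic rewards, the largest value in the pool is unknown, and the agent relies on prior information about the tail of the value distribution. We ask how the optimal regret depends on the accuracy of this information. For a tail function known to within a factor $L$, we give an explicit formula for the minimax regret, up to absolute constants. It holds for every tail function when $3\le L\le\infty$, and for every convex tail function when $1\le L\le\infty$. It implies that the growth assumption of David and Shimkin is necessary, as well as sufficient, for attaining their lower bound whenever $L>2$, and that the threshold 2 cannot be lowered. For the logarithmic tail in their counterexample, the regret is of order $\ln n$ if the tail is known exactly, $\ln^2 n/\ln\ln n$ if it is known to within any fixed factor $L>1$, and $\ln^2 n$ if only an upper bound is known. The formula is attained by a simple algorithm that checks its sample against the tail bound before committing to an arm.

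**Keywords:** Many-armed bandits · Minimax regret · Order statistics

## 1 Introduction

An agent draws arms from an unlimited pool. Each arm has a fixed value, sampled independently from a common distribution and revealed at the first pull. In each of $n$ steps the agent pulls a new arm or an old one, and loses the difference between the maximal value $\mu^*$ of the pool and the value of that arm. Since $\mu^*$ is unknown, the agent has two tasks. It must find a nearly optimal arm, and it must recognize that it has found one. For the second task it relies on the *tail function*, which specifies how far the top $\epsilon$-fraction of the pool extends below $\mu^*$.

This model was introduced by David and Shimkin [7], who proved a lower bound that reflects the cost of the first task. In [8] they attained its order with a sample of fixed size, given an upper bound on the tail function that satisfies a growth assumption. They also exhibited a tail that violates the assumption, for which their lower bound is of order $\ln n$ while every fixed sample size incurs regret of order at least $\ln^2 n$. Three kinds of prior knowledge appear in [8]: the exact tail function, the tail function up to a factor $L$, and an upper bound alone. Under the growth assumption they all lead to the same rate. Here we ask whether they are equivalent in general, and how much accuracy is worth when they are not.

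We answer by determining the minimax regret as a function of the tail, the factor $L$ and the horizon, with no growth assumption. The three kinds of knowledge can give three different rates, and the optimal rate may require a data-dependent sample size. The formula also identifies the growth assumption of [8] as the exact condition under which recognizing a good arm costs no more, in order, than finding one.

Most other work on infinitely many arms concerns noisy rewards. Cumulative regret is studied for uniform or polynomial tails in [1,2,4,15], and polynomial tails are also assumed in the recent analysis of reservation rules in [12]. Simple regret is treated in [3], and for general distributions, up to logarithmic factors, in [13]. Two results are closer to ours. For a pool with a proportion $p^*$ of optimal arms and gap $\Delta$, de Heide et al. [10] prove a regret lower bound of order $\ln n/(p^*\Delta)$ and nearly match it. For the max $K$-armed bandit, David and Shimkin [9] prove PAC lower bounds under a one-sided, concave bound on the tail probabilities. Like those arguments, ours hides probability mass above the apparent maximum. Under a two-sided bound, however, little mass may be available to imitate that maximum, and this determines the rate.

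Some of our tools are classical. The use of top spacings to locate an endpoint goes back to Robson and Whitlock [14], and linear bounds on uniform order statistics to Daniels [6].

Section 2 gives the model, the formula and the lower bound. Section 3 presents the matching algorithm, and Section 4 adapts it to an unknown horizon and to non-retainable arms. Section 5 compares the resulting rates with the earlier ones, and Section 6 concludes.

## 2 Model Formulation and Lower Bound

Arm values are independent copies of a random variable $\boldsymbol\mu$, with distribution $F$ and essential supremum $\mu^*<\infty$. We call $\mu^*-\boldsymbol\mu$ the *gap* of an arm. If $r(t)$ is the value of the arm pulled at time $t$, then

$$regret(n)=E\Big[\sum_{t=1}^n(\mu^*-r(t))\Big].$$

The tail function of $F$ is $D_0(\epsilon)=\inf\{x\ge0:P(\mu^*-\boldsymbol\mu\le x)\ge\epsilon\}$. The gaps can be represented as $D_0(U_i)$, where the $U_i$ are independent and uniform on $[0,1]$.

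In general, by a *tail function* we mean a non-decreasing, left-continuous $D:[0,1]\to[0,\infty)$ with $D(0)=D(0+)=0$. The agent is given a tail function $D\not\equiv0$ and a number $L\in[1,\infty]$.

**Definition 1.** *Let $\mathcal F(D,L)$ be the set of distributions, with arbitrary $\mu^*\in\mathbb R$, for which $D/L\le D_0\le D$. The minimax regret is*

$$R_n(D,L)=\inf_{\text{algorithms}}\ \sup_{F\in\mathcal F(D,L)}regret(n),$$

*where randomized algorithms are allowed.*

This is the class in Corollary 1 of [8]. The case $L=1$ is an exactly known tail, and $L=\infty$ is an upper bound alone. We use the following notation.

- $G(x)=\max\{u\in[0,1]:D(u)\le x\}$, so that $D(u)\le x$ if and only if $u\le G(x)$. Thus $F\in\mathcal F(D,L)$ if and only if
$$G(x)\le P(\mu^*-\boldsymbol\mu\le x)\le G(Lx)\quad\text{for all }x\ge0,\tag{1}$$
where $G(Lx)=1$ if $L=\infty$.

- $c=\int_0^1D(u)\,du$ bounds the mean gap of a new arm.

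- $z(\epsilon)=n\epsilon D(\epsilon)/c$, and $p=p(n)=\max\{\epsilon\in[0,1]:z(\epsilon)\le1\}>0$. In terms of the function $\epsilon^*(t)=\sup\{\epsilon\in[0,1]:t\epsilon D(\epsilon)\le1\}$ of [8], we have $p=\epsilon^*(n/c)$. Since $D$ is non-decreasing, $p$ and $\epsilon^*(n)$ differ by a factor of at most $\max(c,1/c)$.

- $w(\epsilon)=G(LD(\epsilon))-\epsilon$ is the mass just below the top $\epsilon$-fraction whose gap may be as small as $D(\epsilon)$. Let
$$K(\epsilon)=\epsilon\ln\Big(e+\frac{\epsilon}{w(\epsilon)}\Big),$$
with $K(\epsilon)=\infty$ if $w(\epsilon)=0$.

- Finally, with the supremum of the empty set taken as 0,
$$\Psi=\Psi_L(n)=\frac1p+S,\qquad S=\sup_{p<\epsilon\le1}\frac{\ln z(\epsilon)}{K(\epsilon)}.\tag{2}$$
This quantity is finite, at least 1, and non-decreasing in $n$.

We will show that $R_n(D,L)$ is of order $c\Psi$. An agent that knows $\mu^*$ can wait for a gap of at most $D(p)$, with regret at most $2c/p$. The term $cS$ is therefore the price of not knowing $\mu^*$. Informally, each new arm supplies about $K(\epsilon)$ units of evidence that the top $\epsilon$-fraction has not been missed, and about $\ln z(\epsilon)$ units are needed.

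For small $L$ we need a regularity condition.

**Definition 2.** *$D$ is* nearly convex *if $D(\epsilon)=\int_0^\epsilon f$ for some $f\ge0$ such that $f(s)\le2f(t)$ whenever $0<s\le t<1$.*

Every convex tail function is nearly convex. This includes the tail function of any distribution whose density is non-decreasing up to $\mu^*$. Note that near convexity implies

$$D(s)\le2sf(t),\qquad 0<s\le t<1.\tag{3}$$

**Example 1.** Let $D(\epsilon)=e^{-1/\epsilon}$, so that $G(x)=1/\ln(1/x)$ for $0<x\le1/e$. This is Example 2 of [8]. The derivative $f(s)=s^{-2}e^{-1/s}$ increases to $4e^{-2}$ on $(0,1/2]$ and then decreases to $e^{-1}$. Since $4/e<2$, the function $D$ is nearly convex.

**Theorem 1.** *If $L\ge3$, or if $D$ is nearly convex and $L\ge1$, then for every $n\ge1$,*

$$R_n(D,L)\ge\frac{c\,\Psi_L(n)}{64}.$$

*For arbitrary $D$ and $2<L<3$, the same holds with 64 replaced by a constant that depends only on $L$.*

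The proof uses two lemmas. The first is the bound of [7] in our normalization. In both, $T$ denotes the number of new arms sampled by time $n$. Whether the $i$-th arm is sampled is independent of its value, so the regret is at least $E[T]$ times the mean gap.

**Lemma 1.** *For all $D$ and $L$, $R_n(D,L)\ge c/(2p)$.*

*Proof:* Take $D_0=D$. The regret is at least $cE[T]\ge c$, which suffices if $p=1$. If $p<1$, then $D(u)\ge c/(np)$ for all $u>p$. With probability at least $1-pE[T]$, no sampled arm has $U_i\le p$. The regret is thus also at least $c/p-cE[T]$. Averaging the two bounds gives the claim. □

The second lemma constructs a distribution that contains a scaled-down copy of the top of another one.

**Lemma 2.** *Let $0<a<b\le1$ and $d>0$, and let $\phi$ be a tail function with $D/L\le\phi\le D$. Suppose that*

*(A) $d+\phi(b)\le D(a)$, and $d+\phi(u)\le D(u)$ for all $u>b$;*

*(B) $G(Lx)-G(x)\ge b-a$ whenever $d\le x<D(b)/L$.*

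*Then, for any $0<c_0\le\int_0^1\phi$ and $\kappa\ge b\ln\frac b{b-a}$,*

$$R_n(D,L)\ge\frac{c_0}{2\kappa}\ln\frac{nd\kappa}{c_0}.$$

*Proof:* Let $F_0$ be the law of $-d-\phi(U)$. It belongs to $\mathcal F(D,L)$ and has maximal value $-d$. Let $F_1$ be the law of $-X(U)$, where

$$X(u)=\begin{cases}D(u),&u\le a,\\ d+\phi\big(b\,\frac{u-a}{b-a}\big),&a<u\le b,\\ d+\phi(u),&u>b.\end{cases}$$

Its maximal value is 0.

We verify (1) for $F_1$. By (A) we have $X\le D$, which gives the left inequality. For the right one, note that $X\ge D/L$ outside $(a,b]$. If $x<d$ or $x\ge D(b)/L$, then $X(u)\le x$ implies $D(u)/L\le x$ for every $u$, as required. For the remaining $x$, we have $X(u)>x$ for all $u>b$. Hence $P(X(U)\le x)\le G(x)+b-a\le G(Lx)$ by (B).

Next, consider the probability measure with density $(b-a)/b$ on $[0,b]$, density 1 on $(b,1]$, and density 1 on a disjoint copy of $[0,a]$. Apply the map that equals $-d-\phi$ on $[0,1]$ and $-D$ on the copy. It sends this measure to $F_1$, and the uniform law on $[0,1]$ to $F_0$. By the data processing inequality,

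$$KL(F_0\|F_1)\le b\ln\frac b{b-a}\le\kappa.$$

We finish with a standard change of measure (see, e.g., [11]). Suppose an algorithm has regret at most $R$ under both distributions, and let $P_0,P_1$ be the laws of its history. Then $E_0[T]\le R/c_0$, and the chain rule gives

$$KL(P_0\|P_1)=E_0[T]\,KL(F_0\|F_1)\le \kappa R/c_0=:\xi .$$

Let $B$ be the event that all observed values are at most $-d$. Since $P_0(B)=1$, data processing gives $P_1(B)\ge e^{-\xi}$. Under $F_1$, every step on $B$ costs at least $d$, so $R\ge nde^{-\xi}$. Thus $nd\kappa/c_0\le \xi e^{\xi}\le e^{2\xi}$, which is the claim. □

We shall repeatedly use the following pigeonhole fact.

**(P)** If $s<t$, $D(s)>0$ and $D(t)\le\theta^kD(s)$ for an integer $k\ge1$, then one of the $k$ equal subintervals $[a,b]$ of $[s,t]$ satisfies $D(b)\le\theta D(a)$. For $\theta=L$ this gives $w(a)\ge(t-s)/k$.

*Proof of Theorem 1:* Write $R=R_n(D,L)$. Only points with $w(\epsilon)>0$ contribute to $S$, and if there are none, Lemma 1 suffices. Fix $\epsilon>p$ with $w=w(\epsilon)>0$, and put $y=D(\epsilon)>0$, $\rho=\epsilon/w$ and $K=K(\epsilon)$.

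*Case 1: $L>2$.* Let $k=\lceil\ln L/\ln(L/2)\rceil$, with $k=1$ for $L=\infty$. Note that $k\le3$ when $L\ge3$. Let $h=\min(w,\epsilon)/2$. Since $D(\epsilon+h)\le Ly\le(L/2)^ky$, fact (P) gives $[a,b]\subseteq[\epsilon,\epsilon+h]$ of length $h/k$ with $D(b)\le(L/2)D(a)$.

Set $d=D(a)/2$, and let $\phi=d$ on $(a,b]$ and $\phi=D/2$ elsewhere. Then $D/L\le\phi\le D$, condition (A) holds, and (B) is vacuous. Since $b+(b-a)\le\epsilon+w\le1$, monotonicity gives $\int_a^bD\le c/2$. We may therefore take $c_0=c/4$.

Furthermore, $b\le\frac32\epsilon$ and $b/(b-a)\le3k\max(1,\rho)$. We may thus take $\kappa=\lambda K$, where $\lambda=\frac32(1+\ln3k)$. As $nd\kappa/c_0\ge z(\epsilon)$, Lemma 2 yields $R\ge c\ln z(\epsilon)/(8\lambda K)$. Taking the supremum over $\epsilon$ and using Lemma 1, we obtain $c\Psi\le(8\lambda+2)R$. For $L\ge3$ we have $\lambda<5$.

*Case 2: $D$ is nearly convex and $L=1+\eta\le3$.* We have $D(\epsilon+w)-y\le\eta y$. By (3), $f\ge y/(2\epsilon)$ on $[\epsilon,1)$, so

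$$w\le2\eta\epsilon.\tag{4}$$

In particular $\eta>0$. Also, for $0<s\le\epsilon+w/2$, we have $\eta y\ge\int_{\epsilon+w/2}^{\epsilon+w}f\ge wf(s)/4$. Hence

$$f\le4\eta y/w\quad\text{on }(0,\epsilon+w/2].\tag{5}$$

Choose

$$\phi=D/L,\qquad a=\epsilon,\qquad b=\epsilon+\frac{\eta w}{8L},\qquad d=\frac{\eta y}{2L}.$$

Since $b-a\le w/8$, (5) gives $D(b)\le y+\eta y/2$, and so $d+\phi(b)\le y$. For $u>b$ we have $d\le\eta D(u)/L=D(u)-\phi(u)$. This proves (A).

If $d\le x<D(b)/L$, then $G(Lx)<b$, and by continuity $\eta x=\int_{G(x)}^{G(Lx)}f$. By (5), $G(Lx)-G(x)\ge dw/(4y)=b-a$. This proves (B).

By (4), we have $b\le\frac32\epsilon$ and $1/\eta\le2\rho$. Consequently $b/(b-a)\le72\rho^2$ and $d\ge y/(12\rho)$. We may take $\kappa=10K$ and $c_0=c/3$, and then $nd\kappa/c_0\ge z(\epsilon)/\rho$. Since $(\ln\rho)/K\le1/\epsilon\le1/p$, Lemma 2 gives

$$R\ge\frac c{60}\Big(\frac{\ln z(\epsilon)}K-\frac1p\Big).$$

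Therefore $c\Psi\le60R+2c/p\le64R$, by Lemma 1. □

*Remark 1.* Both distributions in Lemma 2 are supported on $[-D(1),0]$. After a translation, Theorem 1 therefore also holds when values are known to lie in $[0,1]$, provided $D(1)\le1$.

## 3 Optimal Sample Size with a Consistency Check

A sample that has missed the top of the pool may reveal this, because too few of its values lie close to its maximum. The following algorithm looks for this symptom at all scales at once, and discards the sample if it appears.

**Algorithm 1.** Sample and Check

1. **Input:** The tail bound $D$ and a sample size $N$.
2. Sample $N$ new arms, and order their values as $V(1)\ge\dots\ge V(N)$.
3. If $V(1)-V(i)\le D(4i/N)$ for all $1\le i\le N/4$, accept the sample. Otherwise, return to step 2.
4. Pull the best arm of the accepted sample from then on.

**Theorem 2.** *Suppose that $L\ge2$, or that $D$ is nearly convex and $L\ge1$. If $N\ge50\Psi_L(n)$, then Algorithm 1 satisfies*

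$$regret(n)\le1.4\,cN\quad\text{for all }F\in\mathcal F(D,L).$$

*In particular, $N=\lceil50\Psi_L(n)\rceil$ gives $R_n(D,L)\le72\,c\,\Psi_L(n)$.*

Together with Theorem 1, this gives our main result.

**Corollary 1.** *If $3\le L\le\infty$, or if $D$ is nearly convex and $1\le L\le\infty$, then for every $n\ge1$,*

$$\frac1{64}\,c\,\Psi_L(n)\ \le\ R_n(D,L)\ \le\ 72\,c\,\Psi_L(n).$$

To prove Theorem 2, assume its hypotheses and consider a single sample. Let $U_{(1)}\le\dots\le U_{(N)}$ be its ordered uniform variables, so that $V(i)=\mu^*-D_0(U_{(i)})$. Let $A$ be the event that the sample is accepted. On $A$, the variable $U_{(1)}$ has the sub-probability density

$$g(u)=N\,P(A,\ U_2,\dots,U_N>u\mid U_1=u).$$

For $p\le v\le u<1$, define

$$W=G\big(L(D(u)+D(v))\big)-u,\qquad J=J(u,v)=u+v\ln\Big(e+\frac vW\Big),$$

with $J=\infty$ if $W=0$.

**Lemma 3.** *For $p\le v\le u<1$, we have $g(u)\le Ne^{-Nu/4}\,e^{-NJ(u,v)/10}$.*

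*Proof:* Let $m=\lfloor Nv/4\rfloor-1$. Since $Nv\ge Np\ge50$, we have $Nv/8\le m\le N/4-1$. If $U_{(1)}=u$ and the sample is accepted, the check at $i=m+1$ gives

$$D_0(U_{(m+1)})\le D_0(u)+D(v)\le D(u)+D(v).$$

As $D_0\ge D/L$, it follows that $U_{(m+1)}\le u+W$. So some $m$ of the other variables lie in $(u,u+W]$, and all the rest exceed $u$. Hence

$$g(u)\le N(1-u)^{N-1-m}\min\Big\{1,\binom{N-1}mW^m\Big\}\le Ne^{-3Nu/4}\min\Big\{1,\frac{8eW}v\Big\}^{Nv/8}.$$

To conclude, use $\min\{1,8eW/v\}\le9e/(e+v/W)$ and $(9e)^{Nv/8}\le e^{0.4Nu}$. □

**Lemma 4.** *For every $u\in(p,1)$ there is $v\in[p,u]$ such that $\ln z(u)\le5\Psi J(u,v)$.*

*Proof:* In each case below we may assume $W>0$ for the chosen $v$, since otherwise $J=\infty$.

*Case 1: $L\ge2$.* Take $v=u$, and let $h=\min(W,u)/2$. We claim that $w(\epsilon)\ge h$ for some $\epsilon\in\{u,u+h\}$. Indeed, if $w(u)<h$, then $D(u+h)>LD(u)\ge2D(u)$. It follows that $G(LD(u+h))\ge u+W\ge u+2h$.

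For this $\epsilon$,

$$K(\epsilon)\le\tfrac32u\ln\big(e+3\max(1,u/W)\big)\le\tfrac32u\big(\ln3+\ln(e+u/W)\big)\le2J.$$

Thus $\ln z(u)\le\ln z(\epsilon)\le SK(\epsilon)\le2\Psi J$.

*Case 2: $D$ is nearly convex and $L=1+\eta<2$.* Put

$$y=D(u),\qquad v=\max\{p,G(\eta y/2)\}<u,\qquad x=D(v).$$

By continuity, $z(p)=1$ and $x\ge\eta y/2$. Therefore

$$\tfrac12Wf(u)\le D(u+W)-y\le\eta y+Lx\le4x.$$

With (3), this gives

$$W\le\frac{8x}{f(u)}\le\frac{16xu}y.\tag{6}$$

It follows that $z(u)/z(v)=uy/(vx)\le16(u/v)^2(v/W)$. Using $v\ln(u/v)\le u-v$, we obtain

$$\ln z(u)-\ln z(v)\le3J/v\le3J/p.\tag{7}$$

If $v=p$, this proves the claim.

Otherwise $x=\eta y/2$, so $Lx<y$ and $v+w(v)=G(Lx)<u$. Then $\eta x=\int_v^{v+w(v)}f\le2w(v)f(u)$. By (6), we get $w(v)\ge\eta W/16$ and $\eta=2x/y\ge W/(8u)$. Hence $v/w(v)\le128(u/v)(v/W)^2$, and

$$K(v)\le v\ln128+(u-v)+2v\ln(e+v/W)\le5J.$$

So $\ln z(v)\le5SJ$. Adding (7) completes the proof. □

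*Proof of Theorem 2:* Since $V(1)-V(i)\le D(U_{(i)})$, the check at $i$ can fail only if $U_{(i)}>4i/N$. In that case a binomial variable with mean $4i$ is below $i$. By the Chernoff bound, this has probability at most $e^{-4i}(4e)^i<5^{-i}$. Summing over $i$ gives $P(A)\ge3/4$.

Let $\Delta=D_0(U_{(1)})$ be the smallest gap in the sample. Lemmas 3 and 4 give $g(u)\le Ne^{-Nu/4}/z(u)$ for $u\in(p,1)$. Since $nD(u)/z(u)=c/u$,

$$nE[\Delta\mathbf 1_A]\le nD(p)+\int_p^1\frac cu\,Ne^{-Nu/4}\,du\le\frac cp\big(1+4e^{-Np/4}\big)\le\frac{2c}p.$$

Let the algorithm run until it accepts a sample, even beyond time $n$. Its loss up to time $n$ is at most the sum of the gaps of all sampled arms, plus $n$ times the gap of the final arm. Successive samples are independent, so Wald's identity gives

$$regret(n)\le\frac{cN+nE[\Delta\mathbf 1_A]}{P(A)}\le\frac43\Big(cN+\frac{2c}p\Big)\le1.4\,cN,\tag{8}$$

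where the last step uses $1/p\le N/50$. □

## 4 Extensions

The anytime and non-retainable algorithms of [8] require growth assumptions, and their bounds carry additional factors of up to $\ln n$. We show that neither restriction changes the order of the minimax regret. Theorem 1 applies to both, since they only constrain the agent. Throughout this section, $D$ and $L$ are as in Theorem 2, and $F\in\mathcal F(D,L)$.

### 4.1 Anytime Algorithm

We double the sample size rather than the horizon, a familiar device in online algorithms [5]. Let

$$n_j=\sup\{n\in\mathbb N:50\Psi_L(n)\le2^j\},$$

which is 0 if the set is empty and may be infinite.

**Algorithm 2.** For $j=1,2,\dots$, run a fresh copy of Algorithm 1 with $N=2^j$ during the steps $n_{j-1}<t\le n_j$.

**Theorem 3.** *Algorithm 2 satisfies $regret(n)\le280\,c\,\Psi_L(n)$ for every $n\ge1$.*

*Proof:* Let step $n$ belong to phase $k$, so that $2^{k-1}<50\Psi_L(n)$. Each phase $j\le k$ has lasted at most $n_j$ steps, and by Theorem 2 contributes at most $1.4\,c\,2^j$. The sum is at most $1.4\,c\,2^{k+1}$. □

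### 4.2 Non-retainable Arms

Now an arm is lost as soon as the agent pulls a different one. The accepted sample can still provide a threshold.

**Algorithm 3.** Run steps 1–3 of Algorithm 1. Then sample new arms until one has value at least $V(1)-D(4/N)$, and pull that arm from then on.

**Theorem 4.** *If $N\ge50\Psi_L(n)$, then Algorithm 3 satisfies $regret(n)\le2cN$. Using it in the phases of Algorithm 2 gives an anytime algorithm for non-retainable arms with $regret(n)\le400\,c\,\Psi_L(n)$.*

*Proof:* Since $V(1)\le\mu^*$, every new arm with $U\le4/N$ meets the threshold. By Wald's identity, the extra search costs at most $cN/4$. The gap of the final arm exceeds that of the best accepted arm by at most $D(4/N)\le D(p)$, which costs at most $c/p\le cN/50$. Adding these terms to (8) proves the first claim. The second follows as in Theorem 3. □

## 5 Comparison with Earlier Bounds

### 5.1 The Logarithmic Tail

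**Corollary 2 (Example 1, continued).** *Let $D(\epsilon)=e^{-1/\epsilon}$. As $n\to\infty$, uniformly over $L\in[1,\infty]$,*

$$R_n(D,L)=\Theta\left(\ln n+\frac{\ln^2n}{\ln\big(e+\frac{\ln n}{\ln L}\big)}\right),$$

*where the second term is 0 for $L=1$.*

*Proof:* With $\epsilon=1/t$ we have $\ln z(\epsilon)=\ln(n/c)-t-\ln t$, so $1/p\sim\ln n$. For $L=1$ we have $w\equiv0$ and $S=0$.

For $L>1$, we have $G(LD(\epsilon))=1/\max(t-\ln L,1)$, and hence

$$\frac\epsilon{w(\epsilon)}=\frac t{\min(\ln L,\,t-1)}-1.$$

Thus $tK(\epsilon)$ is at least $\frac12\ln(e+t/\ln L)$, and for $t\ge2$ it is at most $2\ln(e+t/\ln L)$. The function $t/\ln(e+t/\ln L)$ increases with $t$, so the upper bound on $S$ follows from $t<1/p$ and $\ln z\le\ln(n/c)$. For the lower bound, take $t=\frac12\ln n$. Now apply Corollary 1. □

**Table 1.** Order of the minimax regret for $D(\epsilon)=e^{-1/\epsilon}$. Here $\gamma>0$ is fixed.

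| Accuracy of the tail | Minimax regret |
|---|---|
| $L=1$, or $L=1+n^{-\gamma}$ | $\ln n$ |
| any fixed $L\in(1,\infty)$ | $\ln^2n/\ln\ln n$ |
| $L=n^\gamma$, or $L=\infty$ | $\ln^2n$ |

Lemma 1 of [8] asserts a lower bound of order $\ln^2n$ for this tail, and its proof optimizes over a fixed sample size. Corollary 2 shows that the assertion extends to all algorithms when $L=\infty$, and fails for adaptive algorithms at every fixed finite $L$.

The explanation is that the regret of a fixed sample size is monotone in $D_0$. Its worst case is therefore $D_0=D$ for every $L$, and is at least $R_n(D,\infty)$. Only an adaptive sample size can benefit from a lower bound on the tail function.

The gain of $\ln\ln n$ in this example is the largest possible for a fixed $L\ge3$.

**Corollary 3.** *For every $D$, every $L\in[3,\infty)$ and every $n\ge1$,*

$$\Psi_\infty(n)\le7\ln\Big(e+\frac{\ln n}{\ln L}\Big)\,\Psi_L(n).$$

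*Proof:* We indicate the dependence of $w$ and $K$ on $L$ by a subscript. Fix $\epsilon\in(p,1)$, and put $q=\ln n/\ln L$, $\rho=\epsilon/(1-\epsilon)$ and $h=\min(\epsilon,1-\epsilon)/2$. Then $K_\infty(\epsilon)=\epsilon\ln(e+\rho)$.

We have $D(\epsilon)>c/(n\epsilon)$ and $D(\epsilon+h)\le2c/(1-\epsilon)$, so $D(\epsilon+h)\le2n\rho D(\epsilon)$. Apply (P) with $k=\lfloor\ln(2n\rho)/\ln L\rfloor+1\le q+\rho+1$. It gives $a\in[\epsilon,\epsilon+h]$ with $w_L(a)\ge h/k$. Hence

$$K_L(a)\le\tfrac32\epsilon\ln\big(e+3k(1+\rho)\big)\le\tfrac32\epsilon\ln\big(3(e+q)(e+\rho)^2\big)\le7\ln(e+q)K_\infty(\epsilon).$$

Since $z(a)\ge z(\epsilon)$, the claim follows from (2). □

### 5.2 Necessity of the Growth Assumption

The condition used in [8] is the following.

**Assumption 1.** *There are $M>1$ and $1\le\alpha<e$ such that $D(\epsilon)\le MD(\epsilon_0)\alpha^{\epsilon/\epsilon_0}$ whenever $0<\epsilon_0\le\epsilon\le1$.*

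**Theorem 5.** *Fix $D$ and $L$. Suppose that $L>2$, or that $D$ is nearly convex and $L>1$. Then $R_n(D,L)=O(1/\epsilon^*(n))$ if and only if Assumption 1 holds. In contrast, $R_n(D,1)=O(1/\epsilon^*(n))$ for every nearly convex $D$.*

*Proof:* The last claim follows from Theorem 2, since (4) gives $S=0$ when $L=1$. In the other cases, Theorems 1 and 2 show that $R_n(D,L)=O(1/\epsilon^*(n))$ is equivalent to

$$S\le C/p\quad\text{for some }C\text{ and all }n\ge1.\tag{9}$$

Under Assumption 1, for $\epsilon>p$ we have $z(\epsilon)\le M(\epsilon/p)\alpha^{\epsilon/p}$. Hence $\ln z(\epsilon)\le(2+\ln M)\epsilon/p$, and (9) follows from $K(\epsilon)\ge\epsilon$.

Conversely, assume (9). The function $D$ has a continuity point $\epsilon\in(0,1)$ with $D(\epsilon)>0$. Since $L>1$, we have $K(\epsilon)<\infty$ there, so $S\to\infty$ as $n\to\infty$. By (9), $p\to0$, and therefore $D>0$ on $(0,1]$. We may thus define

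$$m_j=\ln\frac{D(2^{-j})}{D(2^{-j-1})},\qquad j\ge0.$$

Fix $j\ge1$ and let $s=2^{-j-1}$. Take $n=\lfloor c/(sD(s))\rfloor$, which is positive because $c\ge(1-s)D(s)$. For this horizon $\frac12\le z(s)\le1$, so $p\ge s$ and $z(2s)\ge e^{m_j}$.

Apply (P) to $[2s,4s]$ with $k=\lfloor m_{j-1}/\ln L\rfloor+1$. It gives $a\in[2s,4s]$ with $K(a)\le4s\ln(e+2k)$. If $m_j>0$, then $a>p$ and $m_j\le\ln z(a)\le SK(a)$. By (9), in all cases,

$$m_j\le4C\ln\Big(e+2+\frac{2m_{j-1}}{\ln L}\Big).$$

The right-hand side is at most $C'+m_{j-1}/2$ for a constant $C'$. Hence $\bar m=\sup_jm_j$ is finite. It follows that

$$D(\epsilon)\le e^{2\bar m}(\epsilon/\epsilon_0)^{\bar m/\ln2}D(\epsilon_0)\quad\text{for }0<\epsilon_0\le\epsilon\le1,$$

which implies Assumption 1 with $\alpha=2$. □

For general tails, the threshold 2 in Theorems 1 and 5 cannot be lowered.

**Example 2.** Let $D=0$ on $[0,1/2]$ and $D=1$ on $(1/2,1]$. Assumption 1 fails, and $\Psi_L(n)=\Theta(\ln n)$ for all $L$. Thus $R_n(D,L)=\Theta(\ln n)$ for $L>2$.

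Now let $L<2$. Half of the arms are optimal, and the others have gaps in $(1/2,1]$. Two values differ by more than $1/2$ exactly when one arm is optimal and the other is not. The agent can sample until it sees such a pair, which takes three pulls on average, and then keep the better arm. Hence $R_n(D,L)\le3$ for all $n$.

## 6 Conclusion and Discussion

The minimax regret for a tail known to within a factor $L$ is of order $c/p+cS$. The first term is the cost of finding a good arm, and the second is the cost of recognizing it. Only the second depends on $L$. For $L>2$, it is of no larger order than the first exactly under the growth assumption of [8].

Our bounds leave open the rate for tails that are not nearly convex when $L\le2$. Example 2 shows that formula (2) can fail for $L<2$, where the answer depends on which differences between admissible gaps can occur. We have not optimized the constants, and it remains to be seen whether the three regimes of Table 1 persist with noisy rewards.
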